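# Optimal Throughput of Quantum State Preparation with a Bounded Qubit Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a pool of $W$ qubits can emit copies of a known $N$-dimensional state when finished copies leave the pool. Gui et al. achieved constant depth per state with $O(N)$ ancillae. Our results concern worst-case states, all-to-all connectivity, and $\mathrm{polylog}(N)\le W\le N^{1-\delta}$ for any fixed $\delta>0$. With CNOT and arbitrary single-qubit gates, $w$ exact copies take depth $\Theta(N/W+wN\log N/W^2)$. With measurement-free $\{\mathrm{H,S,T,CNOT}\}$ circuits, total error $\epsilon\le 1/10$, and also $W\ge\mathrm{polylog}(w/\epsilon)$, they take depth
$$\Theta\!\left(\frac{N}{W\log W}\left(\log\frac w\epsilon+\frac{w\log N}{W}\right)\right).$$
In both cases the optimal spacetime allocation is $W$ times the depth, up to a constant. In long runs, constant depth per copy therefore takes $\Theta(\sqrt{N\log N})$ qubits in the first gate set and $\Theta(\sqrt N)$ in the second, where precision affects only the start-up cost. The lower bounds on the cost per copy also hold with measurements and free classical feed-forward.

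## 1 Introduction

Many quantum algorithms consume the same input state repeatedly, once per shot or once per attempt at a postselection. The state
$$|\psi\rangle=\sum_{x=0}^{N-1}\psi_x|x\rangle,\qquad N=2^n,$$
is known classically, and part of the machine must supply copies of it as fast as possible.

Gui, Dalzell, Achille, Suchara and Chong [1] studied this supply problem through the *spacetime allocation* (SA), the number of active qubits summed over all layers. They prepare one state with the optimal allocation $O(N)$. By overlapping consecutive preparations, they obtain $w$ states, equal or different, in depth $O(w+\log N)$ from $O(N)$ ancillae. With a discrete gate set and error $\epsilon$ per state, their depth per state is $O(\log(n/\epsilon))$.

We determine how far these rates can be improved. A circuit has *width* $W$ if it works in a pool of $W$ qubits from which finished registers are released (Sec. 2.2). Fix $\delta\in(0,1)$. Below, $C$ and all implied constants may depend on $\delta$, and $n$ is sufficiently large.

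**Theorem 1 (exact copies).** *Let $n^C\le W\le N^{1-\delta}$. Any product of $w$ states on $n$ qubits each, of which $r$ are distinct, can be emitted exactly by a garbage-free $\{\mathrm{U(2),CNOT}\}$ circuit of width $W$ with*
$$D=O\!\left(\frac NW\left(r+\frac{wn}{W}\right)\right),\qquad \mathrm{SA}=O\!\left(N\left(r+\frac{wn}{W}\right)\right).$$
*The circuit chooses the order of release. For almost every choice of the $r$ states, both bounds are optimal, even among adaptive circuits.*

**Theorem 2 (discrete gates).** *Let $0<\epsilon\le1/10$, $L=\log(w/\epsilon)$ and $(nL)^C\le W\le N^{1-\delta}$. For every $|\psi\rangle$, a measurement-free $\{\mathrm{H,S,T,CNOT}\}$ circuit of width $W$ emits $|\psi\rangle^{\otimes w}$ to total error $\epsilon$ with*
$$D=O\!\left(\frac{N}{W\log W}\left(L+\frac{wn}{W}\right)\right),\qquad \mathrm{SA}=O\!\left(\frac{N}{\log W}\left(L+\frac{wn}{W}\right)\right).$$
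*For all but an $e^{-\Omega(N)}$ Haar fraction of states, both bounds are optimal among such circuits.*

**Theorem 3 (low fidelity does not help).** *Fix also $F\in(0,1]$, and let $n\le W\le N^{1-\delta}$ and $w\ge W$. The following holds for all but an $e^{-\Omega(N)}$ Haar fraction of states $|\psi\rangle$. If an adaptive circuit of width $W$ emits $w$ registers, each of fidelity at least $F$ with $|\psi\rangle$, then its expected size is $\Omega(wN/W)$ over arbitrary one- and two-qubit gates. Over any fixed finite set of such gates, it is $\Omega(wNn/(W\log W))$.*

| Protocol | Gate set | Width | Depth per copy | SA per copy |
|---|---|---|---|---|
| Yuan and Zhang [2], repeated | U(2), CNOT | $n\le W\le N/n$ | $O(N/W)$ | $O(N)$ |
| Gui et al. [1] | U(2), CNOT | $O(N)$ | $O(1)$ | $O(N)$ |
| **Theorem 1** | U(2), CNOT | $W$ | $\Theta(Nn/W^2)$ | $\Theta(Nn/W)$ |
| Gui et al. [1] | H, S, T, CNOT | $O(N)$ | $O(\log(n/\epsilon))$ | $O(N\log(n/\epsilon))$ |
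| **Theorem 2** | H, S, T, CNOT | $W$ | $\Theta\big(\frac{Nn}{W^2\log W}\big)$ | $\Theta\big(\frac{Nn}{W\log W}\big)$ |

*Table 1. Cost per copy of one worst-case state, omitting start-up terms. In our rows, $W$ is restricted as in the theorems.*

The results have three main consequences.

1. The allocation $O(N)$ per state in [1] is optimal for unrelated states and far from optimal for repeated ones. For repeated states, throughput grows quadratically with the pool, up to a logarithm.
2. The cost per copy in Theorem 2 does not depend on $\epsilon$. By Theorem 3, it is the same as the cost of copies with fidelity $0.01$.
3. At $W=N^\gamma$ with fixed $0<\gamma<1$, an exact copy made with arbitrary rotations costs $\Theta(\log N)$ times more than a highly accurate copy made with discrete gates.

The lower bounds cut a circuit into short windows. A short window has too few gates to describe $|\psi\rangle$, so it can emit little more than the $O(W/n)$ copies that the pool can store.

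The upper bounds use a subroutine, BATCH, which applies one diagonal unitary to $\Theta(W/n)$ registers at the worst-case cost of a single application. For discrete gates we also run the preparation backwards. Undoing a crude approximation sends a constant fraction of the copies to $|0^n\rangle$, and only the remaining copies need the next correction. We pack these coherently into fewer registers, so finer corrections are applied geometrically less often.

## 2 Background

### 2.1 Quantum Gates

Gates may act on any pair of qubits, and classical compilation time is not counted. Logarithms are base 2. The Toffoli, CZ, controlled-SWAP and controlled-H gates have exact constant-size $\{\mathrm{H,S,T,CNOT}\}$ circuits. By the Solovay–Kitaev theorem, any single-qubit gate can be approximated to error $\eta$, up to global phase, with $\mathrm{polylog}(1/\eta)$ such gates and no ancillae.

### 2.2 Spacetime Allocation with a Bounded Pool

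A circuit of **width** $W$ acts on $W$ qubits that start in $|0\rangle$. Besides applying gates, it may **release** $n$ of them as the next output register. Formally, a release swaps them with an external register in state $|0^n\rangle$, which is touched at no other time. Thus $W$ counts ancillae and unfinished outputs, and the external registers cannot serve as workspace.

A layer consists of operations on disjoint qubits. The depth $D$ is the number of layers, and the size $G$ is the number of gates. A pool qubit is active in a layer if it is acted on or is not in $|0\rangle$. As in [1],
$$G\le \mathrm{SA}\le WD. \tag{1}$$
It therefore suffices to bound $G$ from below and $D$ from above.

A measurement-free circuit has **total error** $\epsilon$ if its final state is within Euclidean distance $\epsilon$ of $|\psi\rangle^{\otimes w}|0^W\rangle$, up to global phase.

An **adaptive** circuit may also measure pool qubits in the computational basis, at the cost of one gate each. It may choose each operation as an arbitrary function of earlier outcomes, and it may leave garbage in the pool. A **branch** is a sequence of outcomes of nonzero probability.

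### 2.3 Bounds in Prior Work

**Mass production.** Building on Uhlig's theorem for Boolean functions [3], Kretschmer [4] prepared $2^{o(n/\log n)}$ exact copies of any state with $O(N)$ gates. He asked about larger numbers of copies and about depth–ancilla tradeoffs. Huggins, Khattar and Wiebe [5] developed this approach for table lookup. Sun [6] used the sorting-based lookup of Beals et al. [7] to approximate $U^{\otimes w}$ with $\widetilde O(N^2+Nw)$ gates and $\widetilde O(N+w)$ ancillae, given a phase-gradient state.

It was therefore known that copies can share their cost. To our knowledge, the dependence of that saving on the width had not been determined, and a cost per copy that is optimal and independent of precision had not been achieved.

**Single states.** For one copy and $\epsilon\ge e^{-\mathrm{poly}(n)}$, Rosenthal [8] showed that $\Theta(N\log(1/\epsilon)/n)$ gates are optimal over a suitable finite gate set, with unrestricted width. Gosset, Kothari and Wu [9] determined the optimal T count. Both works repeatedly approximate a residual state, and so do we.

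**Lower bounds.** Cutting a computation into windows is the method of Borodin and Cook [10]. Beame and Kornerup [11] extended it to cumulative memory. Those arguments count accesses to an input, whereas here the target is built into the gates. Transcendence degree was used for exact circuit lower bounds by Jia and Wolf [12].

## 3 Lower Bounds

Throughout this section $n\le W\le N^{1-\delta}$. For fixed $F\in(0,1]$, put
$$m=\left\lceil\frac{48W}{F\delta n}\right\rceil=\Theta(W/n).$$
For large $n$ we have $2m\le W$, so
$$N/(2m)\ge N^\delta. \tag{2}$$

### 3.1 Windows

List the operations of a branch in order. Its $i$th **window** consists of the operations after release number $(i-1)m$, up to and including release number $im$. There are $\lfloor w/m\rfloor$ complete windows.

Replace each measurement by the projector for its outcome. A window then defines a linear map
$$K:\mathbb C^{2^W}\to(\mathbb C^N)^{\otimes m}\otimes\mathbb C^{2^W}.$$

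**Lemma 3.1.** *On any branch, the state of the $m$ registers released in a window is supported on*
$$\mathcal V_K=\mathrm{span}\{(I\otimes\langle z|)K|y\rangle:\ y,z\in\{0,1\}^W\},$$
*which has dimension at most $4^W$.*

*Proof.* The range of $K$ lies in $\mathcal V_K\otimes\mathbb C^{2^W}$, and later operations do not touch these registers. ∎

The space $\mathcal V_K$ does not depend on the state of the pool when the window starts.

### 3.2 Exact Preparation

Call $r$ states **generic** if their $r(N-1)$ amplitude ratios $\psi_x/\psi_0$, for $x\ne0$, are defined and algebraically independent over $\mathbb Q$. Almost every $r$-tuple is generic. By the Lindemann–Weierstrass theorem, an explicit example has ratios $e^{\sqrt p}$ for distinct primes $p$.

**Lemma 3.2.** *Suppose an adaptive circuit of width $W$, with arbitrary one- and two-qubit gates, exactly emits a product of $w$ states. Suppose these are drawn from $r$ generic states, each of which occurs. Then every branch has size $\Omega(N(r+wn/W))$.*

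*Proof.* Take $F=1$ and fix a branch. The entries of $G$ gates generate a field of transcendence degree at most $16G$ over $\mathbb Q$.

The unnormalized final vector has coordinates in the field generated by all gates on the branch. It is the tensor product of the outputs with a vector on the pool, so every amplitude ratio lies in that field. Hence $G\ge r(N-1)/16$.

Now suppose some window has at most $N/64$ gates, and let $\mathbb K$ be the field generated by their entries. Its transcendence degree is at most $N/4$. Choose a maximal subset of the ratios that is algebraically independent over $\mathbb K$. This subset omits at most $N/4$ ratios, so it retains at least $N/2$ from each state.

Let $v$ be the tensor product of the window's $m$ outputs, each rescaled to have first amplitude 1. By Lemma 3.1, $v=\sum_{j=1}^{4^W}c_jv_j$, where $c_j\in\mathbb C$ and the $v_j$ have coordinates in $\mathbb K$. The coordinates of $v$ therefore span a $\mathbb K$-vector space of dimension at most $4^W$.

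On the other hand, at least $(N/2)^m$ coordinates of $v$ are monomials in retained ratios, and each monomial occurs at most $m!$ times. Distinct monomials are linearly independent over $\mathbb K$. By (2),
$$4^W\ge\frac{(N/2)^m}{m!}\ge\Big(\frac N{2m}\Big)^m\ge 2^{48W},$$
a contradiction.

Every window thus has more than $N/64$ gates, so $G\ge\lfloor w/m\rfloor N/64$. Together with the first bound, this proves the lemma. ∎

### 3.3 Approximate Preparation

Let $A_\psi=\sum_{i=1}^m|\psi\rangle\langle\psi|_i$ act on $m$ registers. For a nonzero subspace $\mathcal V$, define
$$f_{\mathcal V}(\psi)=\max_{v\in\mathcal V,\ \|v\|=1}\sqrt{\langle v|A_\psi|v\rangle/m}.$$
Then $f_{\mathcal V}^2$ is the largest average single-register fidelity of a state supported on $\mathcal V$.

**Lemma 3.3.** *If $\dim\mathcal V\le4^W$ and $\psi$ is Haar random, then $f_{\mathcal V}(\psi)^2\le F/4$ except with probability $e^{-\Omega(N)}$.*

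*Proof.* Write $f=f_{\mathcal V}$ and $\lambda=\log(1+N/(2m))$. By (2), $\lambda\ge\delta n$. We have
$$2^{\lambda A_\psi}=\Big(I+\tfrac N{2m}|\psi\rangle\langle\psi|\Big)^{\otimes m}.$$
The Haar average of $|\psi\rangle\langle\psi|^{\otimes k}$ is the normalized projector onto the symmetric subspace. Its norm is $\binom{N+k-1}{k}^{-1}\le k!/N^k$. Therefore
$$\big\|\mathbb E\,2^{\lambda A_\psi}\big\|\le\sum_{k=0}^m\binom mk\Big(\frac N{2m}\Big)^k\frac{k!}{N^k}\le2.$$
Let $P$ project onto $\mathcal V$. Two applications of Jensen's inequality give
$$2^{\lambda m\,\mathbb Ef^2}\le\mathbb E\,2^{\lambda mf^2}\le\mathbb E\,\mathrm{tr}\big(P\,2^{\lambda A_\psi}\big)\le2\cdot4^W.$$
Hence $\mathbb Ef^2\le3W/(\lambda m)\le F/16$, and $\mathbb Ef\le\sqrt F/4$.

If $\rho_v$ is the average single-register marginal of $v$, then $f(\psi)=\max_v\|\rho_v^{1/2}\psi\|$. So $f$ is 1-Lipschitz. Lévy's lemma [13] states that a 1-Lipschitz function on the unit sphere of $\mathbb C^N$ exceeds its mean by $t$ with probability at most $2e^{-c_0Nt^2}$, for an absolute $c_0>0$. Take $t=\sqrt F/4$. ∎

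**Lemma 3.4.** *For all but an $e^{-\Omega(N)}$ fraction of $\psi$, the following holds. Any adaptive circuit of width $W$ whose $w$ outputs $\rho_i$ all satisfy $\langle\psi|\rho_i|\psi\rangle\ge F$ has expected size $\Omega(\lfloor w/m\rfloor G_0)$. Here $G_0=\Theta(N/\log W)$ for a fixed finite set of one- and two-qubit gates, and $G_0=\Theta(N/n)$ for arbitrary such gates.*

*Proof.* Let $\mathcal G$ be a finite gate set. Call a window short if it has at most $G_0=\lfloor cN/\log(|\mathcal G|W)\rfloor$ gates. A short window, including its outcomes and releases, is described by
$$O\big(G_0\log(|\mathcal G|W)+mn\log W\big)=O(cN)+o(N)$$
bits. For a small constant $c$, Lemma 3.3 and a union bound show that all but an $e^{-\Omega(N)}$ fraction of $\psi$ satisfy $f_{\mathcal V_K}(\psi)^2\le F/4$ for every short window $K$. Fix such a $\psi$.

By Lemma 3.1, the outputs of window $i$ have average fidelity at most $F/4$ on every branch where that window is short. So window $i$ is long with probability at least $3F/4$. Summing over $i$ proves the first claim.

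For arbitrary gates, let $\mathcal G$ be an $N^{-2}$-net of the one- and two-qubit unitaries, of size $N^{O(1)}$. Fix $i$. Keep the circuit's decision rules, but replace the first $G_0$ gates of window $i$ by their nearest points in $\mathcal G$, leaving measurements unchanged.

This changes the joint state of the outcome record and the registers by $O(1/N)$ in trace norm. The expectation of $\mathbf 1[\text{window } i\text{ is short}]\cdot A_\psi/m$ in the original circuit is therefore at most $F/4+O(1/N)$. So window $i$ is long with probability at least $F/2$, and we again sum over $i$. ∎

Since $w\ge W$ implies $w\ge m$, Lemma 3.4 proves Theorem 3. The start-up term in Theorem 2 comes from a standard count.

**Corollary 3.5.** *For all but an $e^{-\Omega(N)}$ fraction of $\psi$, a measurement-free $\{\mathrm{H,S,T,CNOT}\}$ circuit of width $W$ and total error $\epsilon\le1/10$ has size $\Omega\big(\frac N{\log W}(L+wn/W)\big)$.*

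*Proof.* If one circuit serves both $\psi$ and $\psi'$, then $|\langle\psi|\psi'\rangle|^w\ge1-2\epsilon^2$. It follows that
$$1-|\langle\psi|\psi'\rangle|^2\le5\epsilon^2/w\le2^{-L}.$$
So each circuit serves a set of Haar measure at most $2^{-L(N-1)}$. There are $2^{O((G+wn)\log W)}$ circuits of size at most $G$. Outside an $e^{-\Omega(N)}$ fraction of states, this forces $G+wn=\Omega(NL/\log W)$.

Take $F=1/2$. If $w<m$, then $wn=O(W)=o(N/\log W)$, and we are done. If $w\ge m$, Lemma 3.4 gives $G=\Omega(wNn/(W\log W))$. In particular $G\ge wn$, and the two bounds combine. ∎

By (1), Lemma 3.2 and Corollary 3.5 prove the optimality claims in Theorems 1 and 2.

## 4 Preparing Many Exact Copies

### 4.1 BATCH Circuit Structure

**Lemma 4.1 (BATCH).** *For each $\delta\in(0,1)$ there is a $C'$ with the following property. Let $(n)^{C'}\le b\le N^{1-\delta}$, and let $\Lambda$ be an $n$-qubit diagonal unitary. Then $\Lambda^{\otimes b}$ can be implemented exactly on $O(bn)$ qubits, with all ancillae returned to $|0\rangle$, in depth*

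- *$O(N/(bn))$ over $\{\mathrm{U(2),CNOT}\}$;*
- *$O(N/(bn\log b))$ over $\{\mathrm{H,S,T,CNOT}\}$, if the diagonal entries of $\Lambda$ are $\pm1$.*

The circuit divides the table of phases into blocks in a constant number of ways. Any $b$ distinct addresses can then be assigned to distinct blocks. Each block is processed once, by a subcircuit that serves one address together with its multiplicity. Appendix A gives the construction and proof.

BATCH can also be used on fewer than $b$ registers. The unused registers are left in $|0^n\rangle$ and contribute only a global phase.

### 4.2 Overall Depth and Spacetime Allocation

Any $n$-qubit state can be prepared by $n$ multiplexed $\mathrm R_y$ rotations, the $k$th acting on the first $k$ qubits, followed by one diagonal unitary [14]. Conjugating its target by a single-qubit gate makes each multiplexed rotation diagonal.

Set $b=\lfloor cW/n\rfloor$, with the constant $c$ small enough that BATCH fits in the pool. Regard the $k$th diagonal as acting on $k'=\max(k,\lceil(1-\delta/2)n\rceil)$ qubits. Since $b\le2^{(1-\delta/2)k'}$, Lemma 4.1 applies with $\delta/2$ in place of $\delta$. Up to $b$ copies of one state therefore take depth
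$$O\Big(\frac{N}{bn}+\sum_{k=1}^n\frac{2^{k'}}{bn}\Big)=O\Big(\frac{N+nN^{1-\delta/2}}{W}\Big)=O(N/W).$$
We release the copies and repeat. At most $r+w/b$ batches are needed. With (1), this completes the proof of Theorem 1. ∎

## 5 THIN+MERGE State Preparation

Preparing each batch separately to high precision would pay for that precision in every batch. We now show how to pay for it once.

We describe the inverse circuit, which absorbs $w$ copies and ends near the all-zero state. A release is a swap, so reversing this circuit gives an emitting circuit with the same width and error.

### 5.1 Residual States

The following approximation is due to Gosset, Kothari and Wu [9]. We include its short proof.

**Lemma 5.1.** *For every $|\psi\rangle$ there is a unitary $U=e^{i\gamma}\Lambda'\mathrm H^{\otimes n}\Lambda \mathrm H^{\otimes n}$ with $\langle0^n|U^\dagger|\psi\rangle\ge1/2$. Here $\Lambda$ and $\Lambda'$ are diagonal sign matrices that fix $|0^n\rangle$.*

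*Proof.* Either the real or the imaginary part of $\psi$, say $v$, has norm at least $1/\sqrt2$. Khintchine's inequality with its sharp constant [15] gives $\mathbb E|\sum_x\pm v_x|\ge\|v\|/\sqrt2\ge1/2$ for independent uniform signs. So some $\Lambda'$ satisfies $\|\mathrm H^{\otimes n}\Lambda'v\|_1\ge\sqrt N/2$.

Let $\Lambda$ hold the signs of this vector. The real vector $\Lambda'\mathrm H^{\otimes n}\Lambda \mathrm H^{\otimes n}|0^n\rangle$ then has inner product at least $1/2$ with $v$. Its overlap with $\psi$ therefore has modulus at least $1/2$. Adjust the overall signs of $\Lambda$ and $\Lambda'$, and then choose $\gamma$. ∎

Starting from $|\phi_0\rangle=|\psi\rangle$, apply the lemma repeatedly to define $U_j$ and states $|\phi_{j+1}\rangle\perp|0^n\rangle$ by
$$U_j^\dagger|\phi_j\rangle=\sqrt{1-\mu_j}\,|0^n\rangle+\sqrt{\mu_j}\,|\phi_{j+1}\rangle,\qquad0\le\mu_j\le3/4. \tag{3}$$
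Put $\pi_0=1$ and $\pi_j=\mu_0\cdots\mu_{j-1}$. Since $(3/4)^5<1/4$, we have $\pi_{5i}\le4^{-i}$.

### 5.2 THIN and MERGE Circuit Structure

Let $g=6\lceil c_1L\rceil$ for a large absolute constant $c_1$. A **tray** consists of $g$ slots of $n$ qubits each and a counter that can hold values up to $4g$. Write $\mathrm{Bin}(M,\pi;k)$ for the binomial probabilities, and define
$$|M,j\rangle=\sum_{k=0}^{g}\sqrt{\mathrm{Bin}(M,\pi_j;k)}\;|k\rangle\,|\phi_j\rangle^{\otimes k}|0^n\rangle^{\otimes(g-k)}.$$
This vector has norm at most 1. It represents what remains of $M$ copies after $j$ corrections.

Call $(M,j)$ **admissible** if $M\pi_j\le g/6$. In that case the omitted tail satisfies
$$\sum_{k>g}\mathrm{Bin}(M,\pi_j;k)\le\binom Mg\pi_j^g\le(e/6)^g\le2^{-g}. \tag{4}$$

Both subroutines below use a standard fact [14]. Controlled on $O(\log g)$ qubits, any family of nonnegative real states on $O(\log g)$ qubits can be prepared with $\mathrm{poly}(g)$ rotations and CNOTs.

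**Lemma 5.2 (THIN).** *If $(M,j)$ is admissible, a circuit maps $|M,j\rangle$ to $|M,j+1\rangle$ with error $O(2^{-g/2})$. It applies each of the two sign matrices of $U_j$ once to all slots. Otherwise it uses $\mathrm{poly}(n,g)$ discrete gates on $O(gn)$ qubits.*

Here and below, the error includes the return of ancillae to $|0\rangle$ and is measured up to global phase.

*Proof.* The circuit has three steps.

*Step 1.* Apply $U_j^\dagger$ to the first $k$ slots. The Hadamard gates and the phase $e^{-i\gamma}$ on slot $t$ are controlled on $t\le k$. The sign matrices need no control because they fix empty slots.

*Step 2.* Compute a string $u\in\{0,1\}^g$ that marks the slots not equal to $0^n$. Compute $k'=|u|$ into a new counter. Controlled on $u$, swap the marked slots to the front.

By (3) and the orthogonality of $|\phi_{j+1}\rangle$ to $|0^n\rangle$, the state is now
$$\sum_{k'}|k'\rangle|\phi_{j+1}\rangle^{\otimes k'}|0^n\rangle^{\otimes(g-k')}\otimes|\chi_{k'}\rangle,$$
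where
$$|\chi_{k'}\rangle=\sum_{k=k'}^{g}\ \sum_{\substack{u\subseteq[k]\\|u|=k'}}\sqrt{\mathrm{Bin}(M,\pi_j;k)\,\mu_j^{k'}(1-\mu_j)^{k-k'}}\;|k,u\rangle .$$

*Step 3.* Controlled on $k'$, run a preparation of the normalized $|\chi_{k'}\rangle$ backwards. To prepare this state, first prepare $k$ given $k'$. Then, for $t=1,\dots,k$, rotate $u_t$ so that it equals 1 with probability
$$\frac{k'-u_1-\dots-u_{t-1}}{k-t+1}.$$
This is the sequential preparation of a Dicke state (cf. [16]). Each rotation depends on $O(\log g)$ bits, which can be computed and uncomputed.

The resulting coefficient of $|k'\rangle$ is $\|\chi_{k'}\|$. Without the restriction $k\le g$, its square would be $\mathrm{Bin}(M,\pi_{j+1};k')$, because a thinned binomial variable is binomial. By (4), the deficits sum to at most $2^{-g}$. Since $(\sqrt a-\sqrt{a'})^2\le a-a'$ for $a\ge a'\ge0$, the error is at most $2^{-g/2}$.

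Finally, approximate each of the $\mathrm{poly}(g)$ rotations to error $2^{-g/2}/\mathrm{poly}(g)$. ∎

**Lemma 5.3 (MERGE).** *Let $M=M_1+\dots+M_4$, with $(M,j)$ admissible. A circuit of $\mathrm{poly}(n,g)$ discrete gates on $O(gn)$ qubits maps $\bigotimes_{t=1}^4|M_t,j\rangle$ to $|M,j\rangle$ and three all-zero trays, with error $O(2^{-g/2})$.*

*Proof.* Compute $k=k_1+\dots+k_4$ into a new counter. By (4), the component with $k>g$ has norm at most $2^{-g/2}$.

When $k\le g$, move all occupied slots to the front of the first tray, controlled on $k_1,\dots,k_4$. The state of the slots now depends only on $k$. Controlled on $k$, unprepare the state of the four old counters. A sum of independent binomial variables with the same success probability is binomial, so this component becomes exactly $|M,j\rangle$. Approximate the rotations as before. ∎

### 5.3 Overall Depth and Spacetime Allocation

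Let $h\ge0$ be minimal with $4^hg/6\ge w$. Then $4^h\le1+24w/g$ and $h\le g$. Distribute the $w$ copies among the leaves of a complete 4-ary tree of height $h$, with at most $g/6$ per leaf.

To a node at height $i$ with $M$ copies below it, assign the tray state $|M,5i\rangle$. This is admissible because $M\le4^ig/6$ and $\pi_{5i}\le4^{-i}$. A leaf's tray simply holds $M$ copies and the classical number $M$. Five THIN steps on each of four siblings, followed by MERGE, produce their parent's tray.

We evaluate the tree with one buffer per height. Set $b=\lfloor cW/n\rfloor$ for a small constant $c$, and let $B$ be the largest power of two with $Bg\le b$. Since $W\ge(nL)^C$, we have $B\ge g$. Buffer $i$ holds
$$B_i=\min\big(4^{h-i},\ \max(4,B/2^i)\big)$$
trays. Each $B_i$ divides $4^{h-i}$. For $i<h$, the number $B_i/4$ is an integer that divides $B_{i+1}$.

**Algorithm 1: absorbing $w$ copies**

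```
procedure FILL(i)              // trays of the next B_i nodes at height i
    if i = 0:
        load the next B_0 leaves into buffer 0
    else, repeat 4·B_i / B_(i-1) times:
        FILL(i-1)
        for j = 5i-5, ..., 5i-1:
            apply THIN at index j to all trays in buffer i-1
        MERGE siblings and move the results into buffer i

FILL(h)
for j = 5h, ..., 5h+4g-1:
    apply THIN at index j to the root tray
```

**Error.** The last ideal state is $|w,5h+4g\rangle$. Its mean count is at most $(g/6)(3/4)^{4g}\le2^{-g}$, so it is within $O(2^{-g/2})$ of the all-zero tray. There are $O(w+g)$ individual THIN and MERGE operations. All are unitary, so their errors add. The total is $O((w+g)2^{-g/2})$, which is at most $\epsilon$ for large $c_1$.

**Width.** The buffers hold $\sum_iB_i\le2B+4(h+1)=O(B)$ trays. Including ancillae, each tray uses $O(gn)$ qubits. BATCH uses another $O(bn)$. The total is $O(bn)$, which is at most $W$ for small $c$.

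**Depth.** All trays in one THIN round use the same $U_j$ and together have at most $b$ slots. Their sign matrices therefore take two calls to BATCH, of depth $O(N/(W\log W))$.

The other operations run in parallel across trays, in depth $(nL)^a$ for an absolute constant $a$. For large $C$ we have $(nL)^a\le W^{a/C}\le N^{\delta/2}$, so BATCH dominates.

FILL$(i)$ is called $4^{h-i}/B_i\le1+4^h2^{-i}/B$ times. Including the final $4g$ rounds, the number of rounds is
$$O(h+4^h/B+g)=O(L+w/b)=O(L+wn/W).$$
Multiplying by the depth per round and using (1) completes the proof of Theorem 2. ∎

## 6 Applications

### 6.1 Repeated Shots — Constant Depth per Copy

**Corollary 6.1.** *For worst-case states and $w\ge\sqrt N$, the width needed to emit $w$ exact copies in depth $O(w)$ is $\Theta(\sqrt{N\log N})$. Over $\{\mathrm{H,S,T,CNOT}\}$ with total error $\epsilon\le1/10$, it is $\Theta(\sqrt N)$, provided $w\ge L\sqrt N$ and $L\le N^{c}$ for a small absolute constant $c>0$.*

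*Proof.* Theorems 1 and 2 with $\delta=1/4$ give the upper bounds. For every $n\le W\le N^{3/4}$, Sec. 3 gives depth $\Omega(wNn/W^2)$ in the exact case and $\Omega(wN/W^2)$ in the approximate case. ∎

### 6.2 Exact Mass Production

**Corollary 6.2.** *For fixed $\delta>0$ and $w\le N^{1-\delta}$, the state $|\psi\rangle^{\otimes w}$ has an exact $\{\mathrm{U(2),CNOT}\}$ circuit of size $O(N)$. For any $n$-qubit unitary $U$, the unitary $U^{\otimes w}$ has one of size $O(N^2)$. Both circuits use clean ancillae.*

*Proof.* Use BATCH with $b=\lfloor N^{1-\delta}\rfloor$. For states, follow Sec. 4.2. For unitaries, write $U$ as a product of $O(N)$ multiplexed rotations [14]. Each costs $O(N)$ gates for the whole batch. ∎

This extends the range $w=2^{o(n/\log n)}$ of [4], although it does not preserve the leading constants there.

### 6.3 A Pool of $\Theta(N)$ Qubits

The pool used in [1] can be divided into $\Theta(N^\delta)$ pools of width $N^{1-\delta}$. By Theorem 1, they jointly emit $\Omega(N^{1-\delta}/n)$ exact copies per layer in a long run, for every fixed $\delta\in(0,1)$. No such pool can release more than $O(N/n)$ copies per layer. Its optimal long-run throughput is thus $N^{1-o(1)}$, compared with the constant throughput of [1]. We do not determine it up to a constant factor at this width.

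## Appendix A: Circuit Implementation of BATCH

We prove Lemma 4.1. By decreasing $\delta$, assume that $1/\delta$ is an integer. Pad each address with zero qubits so that $d=2/\delta$ divides $n$. This changes $N$ by a constant factor.

Put $q=N^{\delta/2}$ and identify addresses with $[q]^d$. Let $p$ be the largest power of two not exceeding $b^{\delta^2/32}$. The block size is
$$\beta=p^4\le q^{\delta/4}.$$
For large $C'$, the quantity $p/n$ exceeds each of the fixed polynomials in $n$ that occur below.

### A.1 Partitions of the Table

Assigning requests through an expander is standard for batch codes [17]. We combine coordinate lines with a small random gadget, in the spirit of [18], so that the partitions are cheap to evaluate.

An element of a set $A$ is **isolated** by a partition if its block contains no other element of $A$.

**Lemma A.1.** *There are $O(1)$ partitions of $[N]$ into blocks of size $\beta$ with two properties.*

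1. *In every set $A$ with $|A|\le N^{1-\delta}$, at least a $\delta/4$ fraction of the elements are isolated by some partition.*
2. *An address's block and offset in each partition can be computed reversibly on $O(n)$ qubits in depth $q\,\mathrm{poly}(n)$.*

*Proof.* Take $\kappa=32/\delta$ independent random permutations of $[q]$. Each defines a partition by cutting its range into intervals of length $\beta$.

Fix $S\subseteq[q]$ of size $a\le q^{1-\delta/2}$, and reveal the images of its elements one at a time. Call a step a collision if it hits a block already hit in that partition. Given all earlier steps, a collision has probability at most $a\beta/(q-a)\le2q^{-\delta/4}$.

In any one partition, the number of non-isolated elements is at most twice the number of collisions. So if more than half of $S$ is isolated by no partition, at least $\kappa a/4$ of the $\kappa a$ steps are collisions. This has probability at most
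$$2^{\kappa a}(2q^{-\delta/4})^{\kappa a/4}\le(4^\kappa q^{-2})^a.$$
There are at most $q^a$ sets of size $a$, and $\sum_{a\ge1}(4^\kappa/q)^a<1$ for large $n$. We can therefore fix permutations that isolate at least half of every such $S$.

For each of the $d$ coordinate directions and each permutation, apply the corresponding partition to every line in that direction. This gives $d\kappa$ partitions of $[q]^d$. Property 2 follows by scanning the $q$ entries of each permutation.

For property 1, let $X$ be uniform on $A$. The chain rule for entropy gives
$$\sum_{i=1}^dH(X_i\mid X_{-i})\le H(X)\le(1-\delta)d\log q.$$
So in some direction $i$, the line $\ell(X)$ through $X$ satisfies
$$\mathbb E\log|A\cap\ell(X)|=H(X_i\mid X_{-i})\le(1-\delta)\log q.$$
By Markov's inequality, at least a $\delta/2$ fraction of $A$ lies on lines that contain at most $q^{1-\delta/2}$ elements of $A$. On each such line, at least half of those elements are isolated. ∎

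### A.2 Serving One Block

Write $\Lambda|x\rangle=e^{i\theta(x)}|x\rangle$. A **worker** for a block receives an offset $x$ and a multiplicity $c\in\{0,\dots,b\}$, and applies the phase $e^{ic\theta(x)}$. An idle worker receives $c=0$.

**Lemma A.2.** *Each block has an exact, garbage-free worker of width $O(V)$ and depth $O(R)$, with the following parameters.*

- *For general phases, over $\{\mathrm{U(2),CNOT}\}$: $V=R=p^2$.*
- *For signs, over $\{\mathrm{H,S,T,CNOT}\}$: $V=p^3$ and $R=p/s$, where $s=\Theta(\log b)$.*

*Proof.* Each worker computes $O(V)$ bits from its input, applies two-qubit diagonal gates between them, and uncomputes them. Each bit has a circuit of size at most $n^a$, for a fixed $a$. Make $\lceil V/n^a\rceil$ copies of the input with a CNOT tree, and let each copy compute $O(n^a)$ of the bits in turn. This takes width $O(V)$ and depth $\mathrm{poly}(n)\le R$.

*General phases.* Expand $c$ in base $p$. It has $O(1)$ digits, and digit $j$ can be handled with the table $p^j\theta$. It therefore suffices to treat $c<p$.

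Identify the block with $[p^2]\times\mathbb F_p^2$, where $\mathbb F_p$ is the field with $p$ elements, and write $x=(t,z)$. For a nonvertical line $\ell\subset\mathbb F_p^2$, define $\theta(t,\ell)=\sum_{y\in\ell}\theta(t,y)$.

Let $\mathcal L$ consist of the lines through $z$ with the first $c$ slopes. Let $Y$ be their union with $z$ removed. These lines meet only at $z$, so
$$c\,\theta(t,z)=\sum_{\ell\in\mathcal L}\theta(t,\ell)-\sum_{y\in Y}\theta(t,y). \tag{5}$$
No term on the right is repeated. This is the disjoint-recovery-set idea used in batch codes such as [19].

Compute the $p^2$ bits of the unary encoding of $t$, and the $2p^2$ indicator bits of $\mathcal L$ and $Y$. Between unary bit $t'$ and line bit $\ell$, apply a controlled phase of angle $\theta(t',\ell)$. Between unary bit $t'$ and point bit $y$, use angle $-\theta(t',y)$. By (5), the total phase is correct. The gates form a complete bipartite graph and fit in $O(p^2)$ layers.

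*Signs.* We parallelize Lupanov's method [20]. Let $s$ be the largest power of two with $2^s\le p$. Identify the block with $[V]\times[R]\times[s]$. Write its signs as $(-1)^{f(y,t,z)}$ and the input as $x=(y^*,t^*,z^*)$.

For each $t$, group the values $y$ according to the function $\varphi=f(y,t,\cdot)$, for which there are $2^s$ possibilities. Cut each group into as few pieces of size at most $R$ as possible. The total number of pieces is at most $R(V/R+2^s)\le2V$.

For each $y$, compute the bit $[y=y^*]\cdot(c\bmod2)$. For each piece with label $(t,\varphi)$, compute the bit $[t=t^*]\cdot\varphi(z^*)$. Apply CZ between each piece and each of its members. The total sign is $(-1)^{cf(x)}$.

This bipartite graph has maximum degree at most $R$. By Kőnig's edge-coloring theorem, its gates fit in $R$ layers of CZ gates. ∎

### A.3 Routing and Total Cost

We use reversible sorting as in [7]. The network of [21] sorts $O(b)$ records with $O(b\log b)$ comparators in $O(\log b)$ stages. We retain one bit per comparator. Sorting $O(n)$-bit records then takes $O(bn)$ qubits and depth $\mathrm{poly}(n)$.

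On a basis input $|x_1,\dots,x_b\rangle$, BATCH proceeds as follows.

1. **Collect.** Sort the addresses, and mark the end of each run of equal addresses with its position. Sort the marked records to the front and subtract consecutive positions. This gives at most $b$ requests $(x,c)$, with distinct addresses and their multiplicities.

2. **Locate.** Compute each request's block and offset in every partition of Lemma A.1.

3. **Assign.** Among the unassigned requests, find those isolated by some partition, by sorting on block labels and comparing neighbors. Assign each to its first isolating partition, and repeat. By Lemma A.1, $O(n)$ rounds assign all requests. Each round retains $O(1)$ bits per request and uncomputes its other workspace. Two requests assigned to the same partition lie in different blocks, since the one assigned no later was isolated from the other.

4. **Serve.** For each partition, process the blocks in groups of $P=\lfloor bn/V\rfloor$, where $1\le P\le b$. For each group, sort one blank record per worker together with the requests, using block labels as keys. Requests assigned to other partitions get a dummy key. A worker's record copies the adjacent request if their labels agree. Undo the sort, run the workers in parallel, and repeat the routing to erase their inputs.

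5. **Uncompute** steps 3, 2 and 1.

Every request is served exactly once. The accumulated phase is therefore $\prod_i e^{i\theta(x_i)}$, and all ancillae return to $|0\rangle$. By linearity, the circuit implements $\Lambda^{\otimes b}$. Apart from the workers' diagonal gates, it uses only NOT, CNOT and Toffoli gates.

The width is $O(bn)$. Steps 1–3 and 5 have depth $q\,\mathrm{poly}(n)$. Each group in step 4 has depth $O(R)+\mathrm{poly}(n)=O(R)$. Since $R\le q$, the total depth is
$$q\,\mathrm{poly}(n)+O\Big(R\Big\lceil\frac N{\beta P}\Big\rceil\Big)=N^{\delta/2}\mathrm{poly}(n)+O\Big(\frac N{bn}\cdot\frac{VR}\beta\Big).$$
The first term is negligible because $N/b\ge N^\delta$. By Lemma A.2, $VR/\beta$ equals $1$ for general phases and $\Theta(1/\log b)$ for signs. This proves Lemma 4.1. ∎
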